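# On the Communication Optimality of FedAvg for Non-IID Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging (`FedAvg`) saves communication by taking local steps, but on non-iid data those steps pull the model away from the optimum. Li et al. (2020) proved this for ridge regression and concluded that the learning rate must decay. Later methods add control variates instead. In this paper, we show that least squares requires neither. We alternate a fixed phase of local training with one synchronized gradient step, whose learning rate *increases* according to an explicit formula. The drifts of different rounds then cancel in the last iterate.

Suppose the problem is $L$-smooth and $\mu$-strongly convex, and the local Hessians lie within $\delta$ of their mean. With full gradients and the constant server rate $1/2$, `FedAvg` reaches accuracy $\epsilon$ in $\mathcal O\big(\sqrt{\delta/\mu}\,\log\frac L\delta\,\log\frac{L}{\mu\epsilon}\big)$ rounds, using an optimal number of local gradients. If devices return the mean of their local iterates, the factor $\log\frac L\delta$ disappears and the number of rounds is optimal. No control variate, momentum or other stored vector is used. By contrast, every schedule with rates in $[0,1/L]$ needs $\Omega(\min\{L/\mu,\epsilon^{-1/2}\})$ rounds, even when $\delta=\mu$.

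## 1 Introduction

In federated learning, many devices train one model while keeping their data. Communication is the scarce resource, so `FedAvg` (McMahan et al., 2017) lets each device take several gradient steps before the server averages the results.

Li et al. (2020) showed that `FedAvg` converges on non-iid data when the learning rate decays. They also constructed a ridge regression problem on which, even with full gradients and all devices active, $E$ local steps of constant size $\eta$ leave an error $\Omega((E-1)\eta)$. They observed that decay may cancel the benefit of local steps, and they called for more efficient alternatives.

Subsequent work has treated this conflict between speed and accuracy as a property of `FedAvg` itself, already present for quadratics (Pathak and Wainwright, 2020; Charles and Konečný, 2021; Mitra et al., 2021). There are two standard responses.

First, one can weaken local training over time, or abandon it and finish with a gradient method (Hou et al., 2022). At high accuracy the local steps then no longer improve the rate.

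Second, one can correct the local gradients using stored or transmitted vectors (Shamir et al., 2014; Karimireddy et al., 2020). Combined with momentum, this attains the optimal number of rounds (Kovalev et al., 2022).

We ask whether the learning rates alone can do the work of both the correction and the momentum. For quadratic objectives, the setting in which the conflict was found, they can.

**Notation.** There are $N$ devices, and $R$ is the number of rounds. We write $L$ and $\mu$ for the smoothness and strong convexity constants, $\kappa=L/\mu$, and $\delta$ for a bound on the distance from each local Hessian to the global one. The target accuracy is $\epsilon\in(0,1)$, and $\Lambda=\log(\kappa/\epsilon)$.

**Contributions.** Theorem 1 gives a general way to use a *biased* local solver as a preconditioner without storing anything. Before each call to the solver, take one gradient step of size

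$$
a_j=\frac1{4u}+\frac{4\alpha^2}{\ell\, j(j+\alpha)},\qquad j=n,n-1,\dots,1. \tag{1}
$$

Here $j$ counts the cycles that *remain*, $\ell$ and $u$ are spectral bounds, and $\alpha$ is of order $\Lambda$. After $n=\mathcal O(\alpha\sqrt{u/\ell})$ cycles, the contributions of both the initial error and the unknown bias are exponentially small in $\alpha$. The solver need not commute with the Hessian.

Theorems 2 and 3 apply this to `FedAvg` and give the rates in Table 1. The learning rates are nonnegative, shared by all devices, and fixed in advance. Those used in the local phase never decay and do not depend on $\epsilon$. To our knowledge, this is the first proof that `FedAvg` without auxiliary state attains the rate $\sqrt{\delta/\mu}$ on non-iid data.

Theorem 4 treats the exact protocol of Li et al., with plain averaging of last iterates. It beats accelerated gradient descent by a factor $\sqrt{\log(L/\delta)}$, up to an absolute constant. Theorem 5 shows that learning rates above $1/L$ are indispensable for these gains.

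**Table 1.** Rounds needed on non-iid quadratics, for $\mu\le\delta\le L/4$.

| Method | Auxiliary vectors | Rounds |
|---|---|---|
| `FedAvg`, rates in $[0,1/L]$ (Theorem 5) | none | $\Omega(\min\{\kappa,\epsilon^{-1/2}\})$ |
| `FedAvg`, then acceleration (Hou et al., 2022) | momentum | $\tilde{\mathcal O}(\sqrt\kappa)$ |
| `SCAFFOLD` (Karimireddy et al., 2020) | control variates | $\tilde{\mathcal O}(\delta/\mu)$ |
| Kovalev et al. (2022) | correction, momentum | $\mathcal O(\sqrt{\delta/\mu}\,\Lambda)$ |
| Ours, server rate $1/2$ | none | $\mathcal O(\sqrt{\delta/\mu}\,\log(L/\delta)\,\Lambda)$ |
| Ours, mean of local iterates | none | $\mathcal O(\sqrt{\delta/\mu}\,\Lambda)$ |
| Ours, plain protocol | none | $\mathcal O(\sqrt{\kappa/\log(L/\delta)}\,\Lambda)$ |
| Lower bound, $\epsilon\le\kappa^{-2}$ (Arjevani and Shamir, 2015) | | $\Omega(\sqrt{\delta/\mu}\,\Lambda)$ |

**Paper organization.** Section 2 describes the algorithm, and Section 3 states the convergence results. Section 4 shows that large learning rates are needed. Section 5 discusses earlier work. The proofs are in the appendix.

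## 2 Federated Averaging (`FedAvg`)

**Problem formulation.** We minimize

$$
F(w)=\sum_{k=1}^Np_kF_k(w),\qquad w\in\mathbb R^d,
$$

where device $k$ holds $F_k$, and the weights $p_k\ge0$ sum to one.

**Algorithm description.** A round is specified by local learning rates $\eta_1,\dots,\eta_E\ge0$ and a server rate $\beta\in(0,1]$. The server **broadcasts** $w$. Each device sets $w^k_0=w$ and performs the **local updates**

$$
w^k_i=w^k_{i-1}-\eta_i\nabla F_k(w^k_{i-1}),\qquad i=1,\dots,E.
$$

The server then **aggregates** by

$$
w\longleftarrow(1-\beta)w+\beta\sum_{k=1}^Np_kw^k_E .
$$

The protocol of Li et al. has $\beta=1$. We let $E$ vary between rounds, which is the same as fixing $E$ and setting some rates to zero. Only $w$ survives from one round to the next.

**Gradient rounds and local phases.** A round with $E=1$ and $\eta_1=a/\beta$ maps $w$ to $w-a\nabla F(w)$. We call it a *gradient round* of size $a$. A *local phase* $\mathcal L$ is a fixed sequence of rounds. Our schedule consists of $n$ *cycles*:

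$$
w\longleftarrow\mathcal L\big(w-a_j\nabla F(w)\big),\qquad j=n,n-1,\dots,1. \tag{2}
$$

Its input is $w_{\rm in}$ and its last iterate is $w_{\rm out}$. The run ends with local training, so the final drift has to be cancelled before it occurs.

**Communication cost.** In every round, each device receives one vector and returns one vector.

## 3 Convergence Analysis of `FedAvg` with Increasing Learning Rates

The following scalar calculation gives the intuition. Let $F$ have curvature $H$, and let the local phase map an error $e$ to $Me+b$. The drift $b$ enters the output multiplied by

$$
\sum_{j=0}^{n-1}\ \prod_{i=1}^jM(1-a_iH).
$$

With small learning rates all terms are positive, and the drifts accumulate. With large final rates the terms alternate in sign. If $a_i=c/(i(i+\alpha))$ and $a_iH\gg1$, the sum is approximately the Taylor series of $\alpha!\,(cMH)^{-\alpha/2}J_\alpha(2\sqrt{cMH})$, where $J_\alpha$ is a Bessel function. This is exponentially small in $\alpha$ once $cMH\ge\alpha^2$.

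The individual terms are exponentially large, so treating noncommutativity as a small perturbation would lose the cancellation. Our proof instead derives an exact matrix differential equation for their generating function.

### 3.1 Notation and Assumptions

**Assumption 1.** Each $F_k$ is quadratic and bounded below, with Hessian $0\preceq A_k\preceq LI$.

**Assumption 2.** The global Hessian $H=\sum_kp_kA_k$ satisfies $H\succeq\mu I$ with $\mu>0$.

**Assumption 3.** $\|A_k-H\|\le\delta$ for all $k$, where $\mu\le\delta\le L/4$.

Assumption 1 covers linear and ridge regression, and a single device need not be strongly convex. One may always increase $\delta$ to $\mu$. If $\delta>L/4$, gradient rounds alone attain the order $\sqrt{\delta/\mu}\,\Lambda$, by Theorem 1 with $M=I$ and $b=0$.

Let $w^*$ minimize $F$, and write $\|e\|_H^2=e^\top He$. Then $F(w)-F^*=\frac12\|w-w^*\|_H^2$.

**Quantifying the degree of non-iid.** Following Li et al., let $\Gamma=F^*-\sum_kp_kF_k^*$, where $F_k^*=\min F_k$. We place no bound on $\Gamma$. We call the output *$\epsilon$-accurate* if

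$$
F(w_{\rm out})-F^*\le\epsilon\,\big(F(w_{\rm in})-F^*+\Gamma\big).
$$

For a prescribed absolute error, $\Gamma$ therefore enters our round bounds only through a logarithm.

### 3.2 Convergence Result: General Local Phase

**Theorem 1.** *Let $F$ be quadratic with Hessian $H\succ0$. Let $\mathcal L(w)-w^*=M(w-w^*)+b$, where $b$ is arbitrary and $M$ is symmetric with*

$$
M\preceq I,\qquad \ell H^{-1}\preceq M\preceq uH^{-1},\qquad 0<\ell\le u. \tag{3}
$$

*Put $\chi=u/\ell$. For any $\alpha\ge1$ and $n\ge270\,\alpha\sqrt\chi$, the iteration (2) with learning rates (1) satisfies*

$$
\|w_{\rm out}-w^*\|_H\le240\,\chi^{3/2}\,2^{-\alpha}\big(\|w_{\rm in}-w^*\|_H+\|b\|_H\big).
$$

The schedule uses only $\ell$, $u$ and $\alpha$. It does not depend on $b$ and never estimates it.

### 3.3 Convergence Result: Three Averaging Schemes

Let $m=\lfloor\log_4(L/\delta)\rfloor\ge1$. Each scheme below specifies $\mathcal L$, $\ell$ and $u$. In all three we run (2) with the rates (1) and

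$$
\alpha=\Big\lceil\log_2\frac{340\,\chi^{3/2}\kappa}{\sqrt\epsilon}\Big\rceil,\qquad n=\lceil270\,\alpha\sqrt\chi\rceil. \tag{4}
$$

**Scheme A (server rate $1/2$).** Every round has $\beta=1/2$. A round of *level* $i$ takes $2^i-1$ local steps with learning rates

$$
\eta_l=\frac1{L\sin^2(\pi l/2^i)},\qquad l=1,\dots,2^i-1.
$$

The local phase runs the levels $1,2,\dots,m,m,\dots,2,1$. Set $\ell=\mu/63$ and $u=89\delta$.

**Theorem 2.** *Under Assumptions 1 to 3, Scheme A is $\epsilon$-accurate. It uses*

$$
\mathcal O\Big(\sqrt{\frac\delta\mu}\,\log\frac L\delta\,\log\frac\kappa\epsilon\Big)
$$

*rounds and $\mathcal O(\sqrt\kappa\log\frac\kappa\epsilon)$ gradient evaluations per device.*

The extra logarithm can be removed by changing what a device returns.

**Scheme B (mean of local iterates).** Every round has $\beta=1$. The local phase is one round with $E=\lceil L/\delta\rceil$ and constant rate $\eta=1/(\delta E)$, in which device $k$ returns $\frac1E\sum_{i=0}^{E-1}w^k_i$. Gradient rounds are unchanged. Set $\ell=\mu/3$ and $u=2\delta$.

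**Theorem 3.** *Under Assumptions 1 to 3, Scheme B is $\epsilon$-accurate and uses $\mathcal O(\sqrt{\delta/\mu}\,\log\frac\kappa\epsilon)$ rounds. The same holds if, in the local phase, device $k$ instead returns the `FedProx` update $\arg\min_v\{F_k(v)+\frac\delta2\|v-w\|^2\}$.*

Finally, we consider the unmodified protocol.

**Scheme C (plain averaging).** Every round has $\beta=1$. The local phase is one round with $E=m$ and $\eta=1/(2L)$. Set $\ell=\mu/2$ and $u=L/m$.

**Theorem 4.** *Under Assumptions 1 to 3, Scheme C is $\epsilon$-accurate and uses $\mathcal O(\sqrt{\kappa/\log(L/\delta)}\,\log\frac\kappa\epsilon)$ rounds.*

### 3.4 Discussions

**Optimality.** The next bound is due to Arjevani and Shamir (2015). Appendix C repeats their argument for our definition of accuracy.

**Proposition 1.** *Consider $R$ rounds with any local and server rates, in which devices return last iterates, mean iterates or proximal updates. If the output is $\epsilon$-accurate on every problem satisfying Assumptions 1 to 3, then*

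$$
R+1\ge\sqrt{\frac\delta{8\mu}}\,\ln\frac{2\mu}{\delta\epsilon}.
$$

For $\epsilon\le\kappa^{-2}$, Theorem 3 is thus optimal up to a constant, and Theorem 2 is optimal up to $\log(L/\delta)$. The gradient count of Theorem 2 matches the classical lower bound, which holds even for identical devices (Nesterov, 2004, Theorem 2.1.13). That bound also shows that gradient rounds alone cannot improve on $\sqrt\kappa\log(1/\epsilon)$.

**Choice of $E$.** Scheme A takes at most $\sqrt{L/\delta}$ local steps in a round. This number depends on neither $\Gamma$ nor $\epsilon$. Distant local minimizers do not force a reduction in local work.

**Choice of averaging schemes.** The original scheme in Table 1 of Li et al. keeps the old model in place of each inactive device. Activating a fixed set of devices of total weight $1/2$ therefore has the effect of $\beta=1/2$. Theorem 2 remains valid for that scheme if the same set is used in every local phase and all devices take part in the gradient rounds; see Appendix B.2.

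**Limitations.** The results concern quadratics and exact gradients, and the constants are not optimized. Intermediate iterates may be very large. An error made between two cycles is amplified by at most $\sqrt\chi\,e^{2\pi\alpha\sqrt\chi}$ (Appendix A.3). This corresponds to $\mathcal O(n)$ extra bits of precision, but it gives no useful guarantee under ordinary minibatch noise. A server with extra memory could cancel $b$ more simply, by subtracting two runs of $\mathcal L$. Our results show that the optimal rate does not require such memory.

## 4 Necessity of Large Learning Rates

The last gradient step in (1) has size of order $\Lambda/\mu$, far above $1/L$. The next theorem shows that some steps must exceed $1/L$. It adapts the lower bound of Karimireddy et al. (2020) to schedules that mix gradient rounds with arbitrary amounts of local training.

**Theorem 5.** *Let $\kappa\ge4$. There are a one-dimensional problem satisfying Assumptions 1 to 3 with $\delta=\mu$, and a starting point, such that the following holds. Suppose `FedAvg` as defined in Section 2 uses local rates in $[0,1/L]$, any server rates in $(0,1]$, and any numbers of local steps. If it is $\epsilon$-accurate after $R$ rounds, then*

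$$
R+1\ge\min\Big\{\frac\kappa4,\ \frac1{8\sqrt\epsilon}\Big\}.
$$

Take $\delta=\mu$ and $\epsilon=\kappa^{-2}$. Every schedule that decays from a rate of at most $1/L$ needs $\Omega(\kappa)$ rounds. Scheme A needs $\mathcal O(\log^2\kappa)$. The two algorithms can differ only in their learning rates, yet the gap between them is superpolynomial.

## 5 Related Work

The bias of `FedAvg` on quadratics was studied by Li et al. (2020), Pathak and Wainwright (2020), and Charles and Konečný (2021); see also Wang (2026) on the price of local updates. Woodworth et al. (2020) and Patel et al. (2026) give upper and lower bounds for local SGD under heterogeneity. Mangold et al. (2025) reduce the bias by Richardson–Romberg extrapolation, which combines separate runs. Hou et al. (2022) run a local method and then a gradient method. We use the same two kinds of rounds as they do, but interleave them.

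Averaged local inverses serve as preconditioners in `DANE` (Shamir et al., 2014) and `GIANT` (Wang et al., 2018), and Scheme B yields a preconditioner of this kind. Those methods send the global gradient to the devices. `SCAFFOLD` (Karimireddy et al., 2020; Tovmasyan et al., 2026), `FedLin` (Mitra et al., 2021) and `ProxSkip` (Mishchenko et al., 2022) correct each local step. Kovalev et al. (2022) attain optimal communication and gradient counts, also for nonquadratic objectives. Our contribution is to reach their rates on quadratics without correcting the local objectives. The proximal update in Theorem 3 is that of Sahu et al. (2018).

Step sizes can replace momentum in centralized optimization, both for quadratics (Young, 1953) and partly beyond them (Grimmer, 2024; Altschuler and Parrilo, 2025). In those works every step fixes the optimum. Our local phase does not.

The proofs borrow several classical ideas. Lemma 2 is a matrix form of the Sonin–Pólya argument (Szegő, 1975, Section 7.31). Lemma 3 uses a contour in the manner of Flajolet and Odlyzko (1990). A Bessel equation also describes Nesterov's method in continuous time (Su et al., 2016), whereas ours governs a generating function. The symmetric product over geometric scales in Scheme A resembles a multigrid V-cycle and the solver of Peng and Spielman (2014).

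## 6 Conclusion

On non-iid least squares, an increasing learning rate cancels the drift of `FedAvg` and accelerates it at the same time. Local steps then give optimal or nearly optimal communication with no state beyond the model. For plain averaging of last iterates, a gap remains between Theorem 4 and Proposition 1. We also leave open whether a schedule can achieve these rates while tolerating substantial gradient noise.

## A Proof of Theorem 1

### A.1 Additional Notation

Define

$$
B=(H^{1/2}MH^{1/2})^{-1},\qquad J=H^{-1}-\frac1{4u}I,\qquad c=\frac{4\alpha^2}\ell,\qquad\gamma_j=\frac c{j(j+\alpha)},
$$

and let $\omega=9\alpha\sqrt\chi$ and $\tau=3\cdot2^{-\alpha}$. Thus $n\ge30\omega$ and $\omega\ge\alpha$.

The condition $M\preceq I$ gives $B\succeq H^{-1}$. Together with the rest of (3), this yields

$$
\frac1uI\preceq B\preceq\frac1\ell I,\qquad B-J\succeq\frac1{4u}I,\qquad J\succeq-\frac1{4u}I\succeq-\frac14B. \tag{5}
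$$

In particular, the eigenvalues of $\Theta=B^{-1/2}JB^{-1/2}$ lie in $[-\frac14,1)$.

Let $\xi_j=H^{1/2}(w-w^*)$, where $w$ is the model when $j$ cycles remain. Then $\xi_n$ corresponds to the input and $\xi_0$ to the output. Since $H^{-1}-a_jI=J-\gamma_jI$, the iteration (2) becomes

$$
B\xi_{j-1}=(J-\gamma_jI)\xi_j+f,\qquad f=BH^{1/2}b. \tag{6}
$$

Fix a real unit vector $\nu$. Define an infinite dual sequence by

$$
Bx_0=\nu,\qquad Bx_j=(J-\gamma_jI)x_{j-1}\quad(j\ge1),
$$

and the generating functions

$$
X(z)=\sum_{j\ge0}x_jz^j,\qquad Y(z)=(B-zJ)X(z)=\sum_{j\ge0}y_jz^j.
$$

Both converge near zero, because $\|x_j\|$ grows at most geometrically. Comparing coefficients gives

$$
y_0=\nu,\qquad y_j=Bx_j-Jx_{j-1}=-\gamma_jx_{j-1}\quad(j\ge1). \tag{7}
$$

A dot denotes the derivative $z\frac d{dz}$. Let $Q(z)=cz(B-zJ)^{-1}$, and let $\mathcal C$ be the closed curve

$$
z(t)=2^{|t|/\pi}e^{\mathrm it},\qquad-\pi\le t\le\pi.
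$$

### A.2 Key Lemmas

The proofs of the following lemmas are in Appendix A.4.

**Lemma 1 (The differential equation).** *The function $Y$ extends holomorphically to a neighborhood of $\mathcal C$ and its interior. There it satisfies*

$$
\ddot Y+\alpha\dot Y+Q(z)Y=0. \tag{8}
$$

*Moreover, $\|Q(z)\|\le\omega^2$ on $\mathcal C$.*

**Lemma 2 (Cancellation in the full series).** $\max\{\|Y(1)\|,\ \|\dot Y(1)\|/\omega\}\le\tau$.

**Lemma 3 (Bounding the tail).** *For $j\ge30\omega$, we have $\|y_j\|\le4\omega\tau/j^2$.*

### A.3 Completing the Proof of Theorem 1

By (6) and the symmetry of $B$ and $J$,

$$
\langle Bx_{j-1},\xi_{j-1}\rangle=\langle Bx_j,\xi_j\rangle+\langle x_{j-1},f\rangle.
$$

Summing over $j=1,\dots,n$ gives

$$
\langle\nu,\xi_0\rangle=\langle Bx_n,\xi_n\rangle+\Big\langle\sum_{j<n}x_j,\ f\Big\rangle.
$$

By (7), $(B-J)\sum_{j<n}x_j=\sum_{j\le n}y_j-Bx_n$. Hence, with $\bar\xi=(B-J)^{-1}f$,

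$$
\langle\nu,\xi_0\rangle=\langle Bx_n,\ \xi_n-\bar\xi\rangle+\Big\langle\sum_{j\le n}y_j,\ \bar\xi\Big\rangle. \tag{9}
$$

From (5), $\|\bar\xi\|\le4\chi\|b\|_H$.

By Lemma 1, $Y$ is holomorphic near the closed unit disc, so $\sum_jy_j=Y(1)$. Lemmas 2 and 3 then give

$$
\Big\|\sum_{j\le n}y_j\Big\|\le\tau+\frac{4\omega\tau}n\le2\tau.
$$

Using (5), (7), Lemma 3 and $\alpha\le n+1$, we also have

$$
\|Bx_n\|\le\frac{(n+1)(n+1+\alpha)}{c\ell}\|y_{n+1}\|\le\frac{8\omega\tau}{c\ell}\le18\sqrt\chi\,\tau.
$$

Substitute these bounds into (9) and maximize over $\nu$. We obtain

$$
\|\xi_0\|\le18\sqrt\chi\,\tau\|\xi_n\|+80\chi^{3/2}\tau\|b\|_H,
$$

which proves the theorem. ∎

We also verify the amplification bound of Section 3.4. In the norm $\|\cdot\|_B$, the linear part of step (6) has norm $\|\Theta-\gamma_jB^{-1}\|\le1+cu/j^2$. Euler's product for $\sinh$ gives

$$
\prod_{j\ge1}(1+cu/j^2)\le e^{\pi\sqrt{cu}}=e^{2\pi\alpha\sqrt\chi}.
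$$

Changing between $\|\cdot\|_B$ and the Euclidean norm costs a factor of at most $\sqrt\chi$.

### A.4 Deferred proofs of key lemmas

*Proof of Lemma 1.* By (7), $j(j+\alpha)y_j=-cx_{j-1}$ for $j\ge1$. Multiplying by $z^j$ and summing gives $\ddot Y+\alpha\dot Y=-czX=-QY$ near zero.

The poles of $Q$ are the reciprocals of the nonzero eigenvalues of $\Theta$. Thus $Q$ is holomorphic on

$$
\mathbb C\setminus\big((-\infty,-4]\cup[r,\infty)\big)
$$

for some $r>1$. This domain is star-shaped about zero, and (8) is a linear equation with no singular point in it other than zero. Since $Y$ is holomorphic at zero, it extends along rays to the whole domain. The curve $\mathcal C$ and its interior meet the real axis in $[-2,1]$, so they lie in this domain.

We next show that

$$
\frac{1-\theta}{|1-z\theta|}\le\frac52\qquad\text{for }z\in\mathcal C,\ \theta\in[-\tfrac14,1). \tag{10}
$$

For $|\theta|\le\frac14$, this follows from $|z|\le2$. For $\theta\ge\frac14$, put $\rho=\theta|z(t)|\ge\frac14$. Then

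$$
|1-z\theta|^2=(1-\rho)^2+4\rho\sin^2(t/2)\ge(1-\rho)^2+(t/\pi)^2.
$$

Convexity gives $|z(t)|-1\le|t|/\pi$, and so

$$
1-\theta=1-\rho+\theta(|z|-1)\le|1-\rho|+|t|/\pi\le\sqrt2\,|1-z\theta|.
$$

This proves (10).

Now let $G=(I-\Theta)^{-1/2}B^{-1/2}$. Then $\|G\|^2=\|(B-J)^{-1}\|\le4u$, and

$$
(B-zJ)^{-1}=G^\top(I-\Theta)(I-z\Theta)^{-1}G.
$$

On $\mathcal C$ we conclude that $\|Q(z)\|\le c\cdot2\cdot\frac52\cdot4u=80\alpha^2\chi\le\omega^2$. ∎

*Proof of Lemma 2.* Let $z\in(0,1]$ be real. By (5), the matrix $Q(z)^{-1}=(B/z-J)/c$ is positive definite. It decreases with $z$ in the Loewner order. Define

$$
\mathcal E=\|Y\|^2+\langle\dot Y,Q^{-1}\dot Y\rangle.
$$

Equation (8) gives

$$
\dot{\mathcal E}=-2\alpha\langle\dot Y,Q^{-1}\dot Y\rangle+\Big\langle\dot Y,\ z\frac{dQ^{-1}}{dz}\dot Y\Big\rangle\le0.
$$

As $z\to0$, we have $\dot Y=\mathcal O(z)$ and $Q^{-1}=\mathcal O(1/z)$, so $\mathcal E\to\|\nu\|^2=1$. Therefore $\mathcal E\le1$ on $(0,1]$.

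By (5), $B-zJ\preceq\frac2\ell I$. For $z\in[\frac14,1]$ it follows that $Q\succeq\frac{\alpha^2}2I$. On this interval put

$$
P=Q-\frac{\alpha^2}4I,\qquad V=z^{\alpha/2}Y.
$$

Then $P\succeq\frac12Q\succeq\frac{\alpha^2}4I$, the matrix $P^{-1}$ decreases with $z$, and (8) becomes $\ddot V+PV=0$. The same computation as above shows that

$$
\mathcal E_1=\|V\|^2+\langle\dot V,P^{-1}\dot V\rangle
$$

is nonincreasing on $[\frac14,1]$.

We have $\dot V=z^{\alpha/2}(\dot Y+\frac\alpha2Y)$, and

$$
\big\|P^{-1/2}(\dot Y+\tfrac\alpha2Y)\big\|\le\sqrt2\,\|Q^{-1/2}\dot Y\|+\|Y\|\le\sqrt{3\mathcal E}.
$$

Hence $\mathcal E_1(1)\le\mathcal E_1(\frac14)\le4\cdot4^{-\alpha}$. This gives $\|Y(1)\|\le2\cdot2^{-\alpha}$.

Since $1\in\mathcal C$, Lemma 1 gives $\|P(1)\|\le\omega^2$, so $\|\dot V(1)\|\le2\omega2^{-\alpha}$. Finally,

$$
\|\dot Y(1)\|\le(2\omega+\alpha)2^{-\alpha}\le\omega\tau.\qquad∎
$$

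*Proof of Lemma 3.* Let $h(t)=\max\{\|Y\|,\|\dot Y\|/\omega\}$, evaluated at $z(t)$. By Lemma 1,

$$
\|\dot Y\|\le\omega h,\qquad\|\ddot Y\|/\omega\le(\alpha+\omega)h\le2\omega h.
$$

Along $\mathcal C$ we have $|dz/z|\le1.1\,|dt|$. Gronwall's inequality and Lemma 2 therefore give $h(t)\le\tau e^{3\omega|t|}$.

Also, $|z(t)|^{-j}\le e^{-j|t|/5}$, because $(\ln2)/\pi>1/5$. For $j\ge30\omega$, Cauchy's formula yields

$$
j\|y_j\|=\Big\|\frac1{2\pi\mathrm i}\oint_{\mathcal C}\dot Y(z)\,z^{-j}\frac{dz}z\Big\|
\le\frac{1.1\,\omega\tau}\pi\int_0^\infty e^{-jt/10}\,dt\le\frac{4\omega\tau}j.\qquad∎
$$

## B Proofs of Theorems 2, 3 and 4

### B.1 Additional Notation and Key Lemmas

Let $g_k=\nabla F_k(w^*)$. Smoothness gives $\|g_k\|^2\le2L(F_k(w^*)-F_k^*)$, so

$$
\sum_kp_k\|g_k\|\le\sqrt{2L\Gamma}.
$$

For a round with rates $\eta_i$, define

$$
\phi(\lambda)=\prod_i(1-\eta_i\lambda),\qquad\psi(\lambda)=\frac{1-\phi(\lambda)}\lambda,
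$$

with $\psi(0)$ defined by continuity. By induction on the local steps, the round maps the error $e=w-w^*$ to

$$
\Big((1-\beta)I+\beta\sum_kp_k\phi(A_k)\Big)e-\beta\sum_kp_k\psi(A_k)g_k. \tag{11}
$$

The same formula holds for the two updates in Theorem 3, with $\phi(\lambda)=\frac1E\sum_{i<E}(1-\eta\lambda)^i$ and $\phi(\lambda)=(1+\lambda/\delta)^{-1}$, respectively.

**Lemma 4 (Reduction to Theorem 1).** *Suppose the local phase has a symmetric linear part satisfying (3), and $\|b\|\le\sqrt{2L\Gamma}/\delta$. Then the choice (4) is $\epsilon$-accurate.*

Let $\phi_i$ be the polynomial of a level-$i$ round in Scheme A.

**Lemma 5 (One level).** *For $\lambda\in(0,L]$ and $x=4^i\lambda/L$,*

$$
\max\{0,1-x/3\}\le\phi_i(\lambda)\le\min\{1,1/x\}.
$$

*For symmetric $A,A'$ with spectra in $[0,L]$,*

$$
\|\phi_i(A)-\phi_i(A')\|\le\frac{4^i}{3L}\|A-A'\|.
$$

**Lemma 6 (The product of levels).** *Let $\Phi(\lambda)=\prod_{i=1}^m\frac{1+\phi_i(\lambda)}2$. Then $\mu/7\le\lambda\Phi(\lambda)^2\le32\delta$ for $\lambda\in[\mu,L]$.*

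### B.2 Completing the Proofs

In all three schemes $\chi=\mathcal O(\kappa)$, so $\alpha=\mathcal O(\Lambda)$ and $n=\mathcal O(\sqrt\chi\,\Lambda)$. It remains to check the hypotheses of Lemma 4 and to count the cost of a cycle.

*Proof of Theorem 2.* Put

$$
C_i=\frac12\Big(I+\sum_kp_k\phi_i(A_k)\Big),\qquad D_i=\frac12\big(I+\phi_i(H)\big).
$$

By Lemma 5, both matrices have spectra in $[\frac12,1]$, and $\|C_i-D_i\|\le4^i\delta/(6L)$.

Let $C=C_m\cdots C_1$ and $D=D_m\cdots D_1=\Phi(H)$. The local phase has linear part $M=C^\top C\preceq I$. Telescoping gives

$$
CD^{-1}-I=\sum_{i=1}^mC_m\cdots C_{i+1}(C_i-D_i)D_i^{-1}\cdots D_m^{-1}.
$$

Therefore

$$
\|CD^{-1}-I\|\le\sum_{i=1}^m\frac{4^i\delta}{6L}\,2^{m-i+1}\le\frac23\cdot\frac{4^m\delta}L\le\frac23.
$$

It follows that $\frac19D^2\preceq M\preceq\frac{25}9D^2$. Lemma 6 now gives $\frac\mu{63}H^{-1}\preceq M\preceq89\delta H^{-1}$.

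At level $i$, Lemma 5 gives $0\le\psi\le4^i/(3L)$. Each level occurs twice with $\beta=\frac12$, and every $C_i$ has norm at most one. Hence (11) yields

$$
\|b\|\le\sum_{i=1}^m\frac{4^i}{3L}\sqrt{2L\Gamma}\le\frac4{9\delta}\sqrt{2L\Gamma}.
$$

Lemma 4 applies. Here $\chi=\mathcal O(\delta/\mu)$, and a cycle has $2m+1$ rounds and at most $2^{m+2}\le4\sqrt{L/\delta}$ gradient evaluations per device. Multiplying by $n$ proves the theorem. ∎

For the variant in Section 3.4, the weights $p_k$ in the local phase are replaced by $2p_k$ on the active set and by zero elsewhere. The bounds on $M$ use only that the weights are nonnegative and sum to one. The bound on $\|b\|$ at most doubles, so Lemma 4 still applies.

*Proof of Theorem 3.* For the mean of local iterates, $\eta\le1/L$ and

$$
\phi(\lambda)=\frac{1-(1-\eta\lambda)^E}{\lambda/\delta}.
$$

Thus $\phi(\lambda)\le\min\{1,\delta/\lambda\}$. Also $(1-\eta\lambda)^E\le e^{-\lambda/\delta}\le(1+\lambda/\delta)^{-1}$. Consequently,

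$$
\frac1{1+\lambda/\delta}\le\phi(\lambda)\le\min\Big\{1,\frac2{1+\lambda/\delta}\Big\}.
$$

The proximal update satisfies the same bounds. They imply $M\preceq I$ and $0\le\psi\le1/\delta$, which gives the required bound on $b$.

Assumption 3 gives $H/\delta\preceq I+A_k/\delta\preceq2I+H/\delta$. Inverting and averaging over $k$, we find

$$
\frac\mu3H^{-1}\preceq(2I+H/\delta)^{-1}\preceq M\preceq2\delta H^{-1}.
$$

Thus Lemma 4 applies with $\chi=6\delta/\mu$, and a cycle has two rounds. ∎

*Proof of Theorem 4.* Here $\phi(\lambda)=(1-\frac\lambda{2L})^m$. Hence $M\preceq I$ and $0\le\psi\le\frac m{2L}\le\frac1\delta$.

We have $\phi(H)\succeq2^{-m}I$, and telescoping the powers gives

$$
\|M-\phi(H)\|\le\frac{m\delta}{2L}\le\frac m2\,4^{-m}\le\frac14\,2^{-m}.
$$

Thus $\frac34\phi(H)\preceq M\preceq\frac54\phi(H)$.

The function $\lambda\phi(\lambda)$ is at most $\lambda e^{-m\lambda/(2L)}\le2L/(em)$. It is log-concave, so its minimum on $[\mu,L]$ is attained at an endpoint. Its value at $\mu$ is at least $\frac78\mu$, and its value at $L$ is $2^{-m}L\ge\mu$. Therefore (3) holds with $\ell=\mu/2$ and $u=L/m$. Lemma 4 applies with $\chi=2\kappa/m$, and a cycle has two rounds. ∎

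### B.3 Deferred proofs of key lemmas

*Proof of Lemma 4.* We have $\|b\|_H\le\sqrt L\,\|b\|\le\kappa\sqrt{2\Gamma}$. Squaring the bound of Theorem 1 gives

$$
F(w_{\rm out})-F^*\le2\cdot240^2\,\chi^3\kappa^2\,4^{-\alpha}\big(F(w_{\rm in})-F^*+\Gamma\big).
$$

Since $240\sqrt2<340$, the coefficient is at most $\epsilon$ by (4). ∎

*Proof of Lemma 5.* Let $s=2^i$ and $\lambda=L\sin^2\theta$. Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. Fejér's identity states that

$$
\Big(\frac{\sin s\theta}{s\sin\theta}\Big)^2=\sum_{|j|<s}\frac{s-|j|}{s^2}\,T_{|j|}\Big(1-\frac{2\lambda}L\Big). \tag{12}
$$

This is a polynomial of degree $s-1$ in $\lambda$ that equals one at zero. Its roots, with multiplicity, are $L\sin^2(\pi l/s)$ for $1\le l<s$. It is therefore $\phi_i$, and $0\le\phi_i\le\min\{1,1/x\}$ follows.

For symmetric $Z,Z'$ of norm at most one, the Chebyshev recurrence gives, for $j\ge1$,

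$$
T_j(Z)-T_j(Z')=U_{j-1}(Z)(Z-Z')+2\sum_{l=1}^{j-1}U_{j-1-l}(Z)(Z-Z')T_l(Z').
$$

Since $\|U_l(Z)\|\le l+1$ and $\|T_l(Z')\|\le1$, the norm of this difference is at most $j^2\|Z-Z'\|$.

The weights in (12) sum to one and have second moment $(s^2-1)/6$. Taking $Z=I-2A/L$ and $Z'=I-2A'/L$ proves the Lipschitz bound. Its scalar case $A=\lambda$, $A'=0$ gives $\phi_i(\lambda)\ge1-x/3$. ∎

*Proof of Lemma 6.* Let $x_i=4^i\lambda/L$, and let $h$ be the number of indices $1\le i\le m$ with $x_i>1$.

By Lemma 5, a factor of $\Phi$ with $x_i\le1$ lies in $[1-x_i/6,\,1]$. These $x_i$ sum to at most $4/3$, so the product of those factors lies in $[\frac79,1]$.

Every other factor lies in $[\frac12,\frac12(1+1/x_i)]$. Since $\prod_{j\ge0}(1+4^{-j})\le2e^{1/3}<\sqrt8$, their product lies in $[2^{-h},\sqrt8\cdot2^{-h}]$.

Let $y=\max\{1,x_m\}$. Because $x_0\le1$, we have $y\le4^h\le4y$. Hence

$$
\frac1{7y}\le\frac{49}{324\,y}\le\Phi(\lambda)^2\le\frac8y.
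$$

Finally, $\lambda/y=\min\{\lambda,L/4^m\}$ lies in $[\mu,4\delta]$. ∎

## C The examples in Sections 3.4 and 4

### C.1 Proof of Proposition 1

Let $d=R+1$, and let $q\in(0,1)$ solve $q+1/q=2+2\mu/\delta$. Define

$$
r_0(w)=(1-w_1)^2,\qquad r_i(w)=(w_i-w_{i+1})^2\quad(1\le i<d),\qquad r_d(w)=(1-q)w_d^2.
$$

Take two devices of equal weight, with

$$
F_1=\frac\mu2\|w\|^2+\frac\delta2\sum_{i\text{ even}}r_i,\qquad F_2=\frac\mu2\|w\|^2+\frac\delta2\sum_{i\text{ odd}}r_i.
$$

Both Hessians have spectra in $[\mu,\mu+2\delta]$, so Assumptions 1 to 3 hold. Substitution into $\nabla F=0$ shows that $w^*_i=q^i$.

Start from $w_{\rm in}=0$. Since $F_k\ge0$, we have $F(0)-F^*+\Gamma\le F(0)=\delta/4$.

Each $F_k$ separates over blocks of at most two consecutive coordinates. A local solver leaves a zero block at zero, except for the block $\{1\}$ of $F_1$. By induction, after $R$ rounds only the first $R$ coordinates can be nonzero. The last coordinate of the output is therefore zero, and

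$$
F(w_{\rm out})-F^*\ge\frac\mu2q^{2(R+1)}.
$$

Accuracy $\epsilon$ requires $q^{2(R+1)}\le\delta\epsilon/(2\mu)$. Since $\cosh(\ln q)=1+\mu/\delta$, we have $\ln(1/q)\le\sqrt{2\mu/\delta}$, and the claim follows. ∎

### C.2 Proof of Theorem 5

Take two devices of equal weight, with

$$
F_1(w)=\frac\mu2(w-3)^2,\qquad F_2(w)=\frac{3\mu}2(w+1)^2,\qquad w_{\rm in}=1.
$$

Then $w^*=0$, $F(w)-F^*=\mu w^2$ and $\Gamma=3\mu$.

In a given round, let $x_i=\mu\eta_i\in[0,1/\kappa]$, and put

$$
s=1-\prod_i(1-x_i),\qquad s'=1-\prod_i(1-3x_i).
$$

Both numbers lie in $[0,1]$, and $s'\le3s$. The round is the nondecreasing map

$$
\Psi(w)=w-\frac\beta2(s+s')w+\frac\beta2(3s-s').
$$

Telescoping gives

$$
\prod_i(1-x_i)^3-\prod_i(1-3x_i)\le\sum_i3x_i^2\prod_{l<i}(1-x_l)\le\frac{3s}\kappa.
$$

Thus $s'\le1-(1-s)^3+3s/\kappa\le3s-2s^2+3s/\kappa$. For $w\ge0$, it follows that

$$
\Psi(w)-w\ge\beta\big(s^2-2s(w+1/\kappa)\big)\ge-(w+1/\kappa)^2.
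$$

Assume $R+1\le\kappa/4$, since otherwise there is nothing to prove. The numbers $v_r=\frac1{2(r+1)}$ satisfy $v_r-v_r^2\ge v_{r+1}$, and $v_r\ge1/\kappa$ for $r\le R$. By induction and the monotonicity of $\Psi$, the model after $r\le R$ rounds is at least $v_r-1/\kappa$. In particular,

$$
w_{\rm out}\ge\frac1{4(R+1)}.
$$

Accuracy $\epsilon$ requires $\mu w_{\rm out}^2\le4\mu\epsilon$, so $R+1\ge1/(8\sqrt\epsilon)$. ∎
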